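# Effect of Width on Local Minima at Arbitrary Depth

Claude

*Autonomous unpublished manuscript*

**We study local minima of deep piecewise linear networks trained on $m$ samples with the squared loss. We first extend the loss formula of Kawaguchi, Huang, and Kaelbling from differentiable local minima to all local minima. Our main result is then a prior guarantee at arbitrary depth. For almost every input matrix and every target, the samples that a local minimum fails to fit have a last-layer activation matrix of small rank. At fixed depth and width $d$, with a constant fraction of active units and $O(m)$ zero preactivations, this rank is $O(m/d)$. Consequently, for separated inputs and widths of order $\sqrt{m\log m}$, activation regions of gaussian measure close to one contain no local minimum with positive loss, for any target. Earlier guarantees of this kind for deep networks require a layer of width $m$, and width of order $\sqrt m$ is necessary. With generic multiplicative noise on the last hidden layer of a leaky ReLU network with $H$ hidden layers, the conclusion holds in every activation region once $d^2\ge(2H-1)m$.**

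## 1 Introduction

A deep network whose layers have about $\sqrt m$ units has enough parameters to fit $m$ samples. The theory of its loss surface has required much more. Livni, Shalev-Shwartz, and Shamir (2014) and Nguyen and Hein (2017) exclude poor local minima, under nondegeneracy conditions, when one layer has at least $m$ units.

Kawaguchi, Huang, and Kaelbling (2019a) gave an analysis that needs no such layer. Their main theorem expresses the loss at a differentiable local minimum through projections of the target, with one term for each unit. They point out two open problems. First, the theorem omits nondifferentiable local minima, as does its generalization in Kawaguchi, Huang, and Kaelbling (2019b). Second, the projections depend on the unknown weights, so the theorem gives no prior guarantee on the loss. They obtain such guarantees only for one hidden layer with gaussian data, or in the presence of linearly acting units.

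For one hidden layer, the second problem is well understood. Soudry and Carmon (2016) prove that differentiable local minima have zero loss when the first layer has $m$ weights and the activations carry multiplicative noise. Without noise, Soudry and Hoffer (2017) show that a poor local minimum forces a low-rank activation matrix, and they bound the volume of the regions where this occurs. Karhadkar, Murray, Tseran, and Montúfar (2024) obtain related bounds by count and by volume.

These arguments encounter an obstacle at two hidden layers. The input to the last hidden layer depends on trained weights, so it cannot be assumed generic. Soudry and Carmon (2016) therefore freeze the lower layers at generic values, and they suggest heuristically that second-order conditions should help when all layers are trained. The deep result of Karhadkar et al. (2024) allows narrow lower layers and covers all critical points of a region, but it needs at least $m$ units in the last hidden layer. Bombari, Amani, and Mondelli (2022) reach width $\sqrt m$, up to logarithmic factors, for smooth activations. Their eigenvalue bound concerns the Jacobian at a random initial point, whereas a local minimum with positive loss lies where the Jacobian is rank deficient.

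In this paper, we address both open problems with all layers trained. Theorem 1 extends the loss formula to every local minimum. Theorem 2 gives a prior guarantee that depends on the weights only through the signs of the preactivations. Theorems 3 and 4 deduce zero loss at widths close to $\sqrt m$.

## 2 Preliminaries

This section describes the networks and the notation for their activation patterns.

**2.1 Problem Formulation.** Let $X\in\mathbb R^{m\times d_0}$ and $Y\in\mathbb R^{m\times d_{H+1}}$ hold the inputs and targets as rows. The parameter $\theta\in\mathbb R^{d_\theta}$ consists of matrices $W^{(l)}\in\mathbb R^{d_{l-1}\times d_l}$ for $1\le l\le H+1$. Starting from $\Phi^{(0)}:=X$, set

$$G^{(l)}:=\Phi^{(l-1)}W^{(l)},\qquad \Phi^{(l)}:=\sigma^{(l)}(G^{(l)})\qquad(1\le l\le H).$$

The output and the loss are

$$\hat Y(\theta):=\Phi^{(H)}W^{(H+1)},\qquad L(\theta):=\tfrac12\|\hat Y(\theta)-Y\|_F^2 .$$

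The map $\sigma^{(l)}$ acts on entry $(i,k)$ by $z\mapsto az$ for $z\le0$ and $z\mapsto bz$ for $z\ge0$. The two slopes $a,b$ are fixed real numbers that may depend on $(l,i,k)$. This covers ReLU, leaky ReLU, and absolute value activations.

**2.2 Additional Notation.** We write $\circ$ for the entrywise product, $M_T$ for the rows of $M$ indexed by $T$, $M_{\cdot k}$ for its $k$th column, and $P[M]$ for the orthogonal projection onto its column space.

A *kink* of $\theta$ is a triple $(l,i,k)$ with $G^{(l)}_{ik}=0$, and $\kappa$ denotes the number of kinks. If $\kappa=0$, the *activation region* of $\theta$ is the open set of parameters whose preactivations have the same signs as those of $\theta$.

A matrix $\Lambda^{(l)}\in\mathbb R^{m\times d_l}$ is *admissible* at $\theta$ if $\Lambda^{(l)}_{ik}$ is the derivative of the activation at $G^{(l)}_{ik}$ when $G^{(l)}_{ik}\ne0$, and lies in the closed interval between the two slopes at a kink. Given admissible $\Lambda^{(1)},\dots,\Lambda^{(H)}$, the *frozen network* replaces each $\sigma^{(l)}(G)$ by $\Lambda^{(l)}\circ G$. It agrees with the true network at $\theta$, and its preactivations and output are affine in each weight matrix separately.

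For scalar outputs, define

$$r:=\hat Y(\theta)-Y,\qquad S:=\{i:r_i\ne0\},\qquad n_l:=\min_i\big|\{k:\Phi^{(l)}_{ik}\ne0\}\big| .$$

Thus $S$ is the set of samples that are not fitted exactly, and $n_l$ is the least number of active units that a sample has in layer $l$.

## 3 Networks with Two Hidden Layers and Scalar-Valued Output

The main idea is already visible when $H=2$, the output is scalar, and there are no kinks.

**Proposition 1.** *In this setting, every local minimum satisfies*

$$\sum_{k=1}^{d_1}\operatorname{rank}B_k\le m,\qquad B_k:=(\Lambda^{(2)})^\top\operatorname{diag}\big(r\circ\Lambda^{(1)}_{\cdot k}\big)X .$$

To see this, note that optimality in the last two layers gives $(\Lambda^{(2)})^\top\operatorname{diag}(r)\Phi^{(1)}=0$ (lemma 1 in appendix A). The $k$th column of this equation is $B_kW^{(1)}_{\cdot k}=0$. The directions $\Delta$ in which $W^{(1)}$ can be moved locally without changing the output form a subspace of codimension at most $m$. A small move of this kind gives another local minimum with the same residual, so $B_k\Delta_{\cdot k}=0$ for all $k$. The block diagonal matrix with blocks $B_k$ therefore has rank at most $m$, which is the proposition.

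In particular, some $B_k$ has rank at most $m/d_1$. This matrix involves the generic input $X$ in place of the learned features $\Phi^{(1)}$. If the first-layer slopes are nonzero, a dimension count then shows that $\Lambda^{(2)}_S$ has small rank as well.

Moving a local minimum without changing its output is an established technique (Kawaguchi, 2016; Laurent & von Brecht, 2018a; Kawaguchi et al., 2019a, 2019b). The new step is to extract a rank bound from it. Unlike an exact orthogonality relation, a rank bound can be passed down through any number of nonlinear layers, at a small cost per layer.

## 4 Deep Nonlinear Neural Networks

From here on, the depth $H\ge1$ is arbitrary.

**4.1 Loss Value at Every Local Minimum.** Given admissible matrices at $\theta$, let $D^{(l)}_k$ be the Jacobian of the vectorized output of the frozen network with respect to $W^{(l)}_{\cdot k}$. Order the pairs $(l,k)$ lexicographically. Let $N^{(l)}_k$ be the orthogonal projection onto the complement of the span of the columns of all earlier blocks.

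**Theorem 1.** *For every local minimum $\theta$ of $L$, there are admissible $\Lambda^{(1)},\dots,\Lambda^{(H)}$ such that*

$$L(\theta)=\frac12\|Y\|_F^2-\sum_{l=1}^{H+1}\sum_{k=1}^{d_l}\frac12\Big\|P\big[N^{(l)}_kD^{(l)}_k\big]\operatorname{vec}(Y)\Big\|_2^2. \tag{4.1}$$

Section A.1 contains the proof. When $\kappa=0$, the admissible matrices are unique, and equation 4.1 is the formula in theorem 1 of Kawaguchi et al. (2019a). Intermediate slopes are familiar from the nonsmooth analysis of one hidden layer (Laurent & von Brecht, 2018b; Yun, Sra, & Jadbabaie, 2019). In a deep network, Clarke stationarity gives only a vanishing convex combination of backpropagated gradients. Equation 4.1 needs a single choice of slopes, which we obtain by a standard smoothing argument.

Intermediate slopes cannot be avoided. Take one ReLU unit, inputs $(1,1),(1,-1),(0,1)$, and targets $2,0,-4$. The point $W^{(1)}=(1,0)^\top$, $W^{(2)}=1$ is a local minimum with loss $9$. The slopes $0$, $1$, and $1/2$ at its kink give $8$, $25/3$, and $9$ on the right-hand side of equation 4.1.

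**4.2 Prior Guarantee.** In the remainder of the paper, the output is scalar. Define

$$\rho:=4\ln(4H)\,(m+2\kappa)\sum_{l=1}^{H-1}\frac1{n_l},\qquad \tau:=2\rho+\frac{4(m+\kappa)}{d_0},$$

with $1/0=\infty$. We use the width condition

$$2\rho\le\min\{d_0,n_1,\dots,n_{H-1}\}. \tag{4.2}$$

**Theorem 2.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^{m\times d_0}$, depending only on the dimensions and the activation functions, with the following property. Let $X\notin\mathcal N$, let $Y$ be arbitrary, and let $\theta$ be a local minimum with $L(\theta)>0$ that satisfies condition 4.2. Then some admissible $\Lambda^{(H)}$ satisfies*

$$\operatorname{rank}\Lambda^{(H)}_S<\min\{|S|,\tau\}. \tag{4.3}$$

**Corollary 1.** *For $X\notin\mathcal N$ and every $Y$, each local minimum that satisfies condition 4.2 obeys*

$$L(\theta)\le\max\Big\{\tfrac12\|Y_T\|_2^2:\ \operatorname{rank}\Lambda^{(H)}_T<\min\{|T|,\tau\}\text{ for some admissible }\Lambda^{(H)}\Big\},$$

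*where an empty maximum is zero. In particular, $L(\theta)=0$ if every set of at most $\lceil\tau\rceil$ rows of every admissible $\Lambda^{(H)}$ is linearly independent.*

Both statements are proved in section A.2. Neither assumes anything about the ranks of the weights or of the learned features. The activation pattern may depend on $X$ and $Y$ in any way, so the statements apply to trained networks.

For example, suppose that $d_0=\dots=d_H=d$, that each sample activates a constant fraction of each layer, and that $\kappa=O(m)$. Condition 4.2 holds once $d^2$ exceeds a constant times $H\ln(4H)\,m$, and $\tau=O(H\ln(4H)\,m/d)$. The matrix $\Lambda^{(H)}$ has $d$ columns, while the rank permitted on the unfitted samples decreases like $1/d$.

Some restriction on the pattern is necessary, and the order $m/d_0$ in $\tau$ cannot be lowered. Suppose that the first $H-1$ layers are linear, $\kappa=0$, and $d_0\operatorname{rank}\Lambda^{(H)}_T<|T|$. Counting equations gives a nonzero $r$ supported in $T$ with $(\Lambda^{(H)})^\top\operatorname{diag}(r)X=0$. All outputs in the region are orthogonal to $r$, so $\theta$ is a local minimum with positive loss for the target $\hat Y(\theta)-r$.

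**4.3 Probabilistic Bound.** We next show that the zero-loss condition holds in most of the parameter space. As in Soudry and Hoffer (2017), we measure activation regions by their gaussian volume.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Consider a ReLU network with $d_1=\dots=d_H=d$. Let $X\notin\mathcal N$, and suppose that the angle between any two rows of $X$ has sine at least $\delta\in(0,1]$. For $\eta\in(0,1/2]$, put $h:=H+1/\delta$ and $\lambda:=\ln(md/\eta)$, and assume that*

$$d\,\min\{d,d_0,m\}\ge C\,hH\ln(4H)\,m\lambda. \tag{4.4}$$

*Let $\theta^0$ have independent standard gaussian entries. With probability at least $1-\eta$, both of the following hold simultaneously for all $Y$:*

  i. *Every local minimum in the activation region of $\theta^0$ has zero loss.*

  ii. *Every local minimum in the closure of that region with $\kappa\le\min\{m,\,d/(4032h\lambda)\}$ has zero loss.*

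Appendix B contains the proof. Rescaling a layer preserves the region, so the theorem also covers the usual layer-dependent variances. Gaussian inputs satisfy the assumptions on $X$ with $\delta=1/2$, with high probability, when $d_0$ is a large multiple of $\ln m$.

For fixed $H,\delta,\eta$ and $d_0=d$, condition 4.4 requires a width of order $\sqrt{m\log m}$. Since then $d_\theta=Hd^2+d$, the next statement, proved in section A.3, shows that this is optimal up to the factor $\sqrt{\log m}$.

**Proposition 2.** *If $d_\theta<m$, then every activation region contains a local minimum with positive loss for some target.*

## 5 Deep Nonlinear Neural Networks with Perturbed Slopes

In the model of Soudry and Carmon (2016), activations are multiplied by fixed noise variables, which may be arbitrarily close to one. In this model, there are no exceptional regions. Start from a network in which all slopes are nonzero, such as a leaky ReLU network, and multiply the activation $(H,i,k)$ by $E_{ik}$. Noise in the lower layers is allowed but not needed.

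**Theorem 4.** *Let $d_1=\dots=d_H=d$. For almost every $E\in\mathbb R^{m\times d}$, the following holds for almost every $X$ and all $Y$. If*

$$d\,\min\{d,d_0\}\ge(2H-1)\,m,$$

*then every local minimum in every activation region has zero loss. More generally, a local minimum with $\kappa<d$ has zero loss whenever*

$$(d-\kappa)\min\{d-\kappa,d_0\}\ge(2H-1)(m+2\kappa).$$

Section A.4 contains the proof. For $H=1$ and $d_0\le d$, the first condition is the condition $d_0d_1\ge m$ of Soudry and Carmon (2016). For $H\ge2$, their result needs only $d_{H-1}d_H\ge m$, but it concerns the last two layers, with the others fixed at generic values. Theorem 4 applies to local minima of the full loss.

## 6 Conclusion

We have extended the projection formula for the loss to all local minima and obtained prior guarantees at arbitrary depth. At fixed depth, the guarantees apply at the optimal order of width with perturbed slopes, and within a factor $\sqrt{\log m}$ of that order in typical regions of unmodified ReLU networks.

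Several limitations remain. The prior guarantees concern scalar outputs, require every hidden weight matrix to be large, and give no information when the number of kinks is comparable to the number of weights in a layer. Theorem 3 does not identify the region in which training ends. Finally, depth enters our bounds as a polynomial cost. We do not know whether a condition on the total number of parameters would suffice.

## Appendix A: Proofs for Nonprobabilistic Statements

We use the following standard facts about semialgebraic sets and maps (Bochnak, Coste, & Roy, 1998; van den Dries & Miller, 1996).

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a nonempty set is $C^1$ on some nonempty, relatively open subset that is an embedded $C^1$ manifold. One can take a stratum of maximal dimension in a stratification adapted to the map.
- Projections do not increase dimension. A set has dimension at most the dimension of its projection plus the largest dimension of a fiber.

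The first lemma supplies stationarity equations in the presence of kinks.

**Lemma 1.** *Let $\theta$ be a local minimum.*

  i. *There are admissible matrices such that $(D^{(l)}_k)^\top\operatorname{vec}(\hat Y(\theta)-Y)=0$ for all $l,k$.*

  ii. *If the output is scalar, some admissible $\Lambda^{(H)}$ satisfies $(\Lambda^{(H)})^\top\operatorname{diag}(r)\Phi^{(H-1)}=0$.*

**Proof.** Convolve each activation with the uniform density on $[-\epsilon,\epsilon]$. The result is $C^1$, has derivative between the two slopes, and equals the original activation outside $[-\epsilon,\epsilon]$. Let $L_\epsilon$ be the resulting loss.

Take a closed ball centered at $\theta$ on which $L\ge L(\theta)$. On this ball, $L_\epsilon\to L$ uniformly. If $\theta_\epsilon$ minimizes $L_\epsilon(\cdot)+\|\cdot-\theta\|^2$ over the ball, then

$$\|\theta_\epsilon-\theta\|^2\le2\sup|L_\epsilon-L|\to0.$$

Hence $\theta_\epsilon$ is eventually interior, and $\nabla L_\epsilon(\theta_\epsilon)=-2(\theta_\epsilon-\theta)\to0$.

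The preactivations and postactivations of the smoothed network at $\theta_\epsilon$ converge to those of the true network at $\theta$. Along a subsequence, the activation derivatives converge too, and their limits are admissible. By the chain rule, the Jacobian is a polynomial in the weights, postactivations, and activation derivatives. It therefore converges to the Jacobian of the frozen network, which proves part i.

For $l=H$ and scalar output, part i reads

$$W^{(H+1)}_k\,(\Phi^{(H-1)})^\top\operatorname{diag}(r)\Lambda^{(H)}_{\cdot k}=0 .$$

This gives the required equation for each $k$ with $W^{(H+1)}_k\ne0$.

Suppose that $W^{(H+1)}_k=0$, and let $\phi_i^\top$ be the rows of $\Phi^{(H-1)}$. Replacing $W^{(H)}_{\cdot k}$ by a nearby $w$ preserves the output and so gives another local minimum. Differentiating there in $W^{(H+1)}_k$ shows that

$$\sum_ir_i\,\sigma^{(H)}_{ik}(\phi_i^\top w)=0\quad\text{for all }w\text{ near }W^{(H)}_{\cdot k}.$$

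Differentiate this identity at a nearby $w$ such that $\phi_i^\top w\ne0$ whenever $\phi_i\neq0$. The slopes at $w$, with any admissible value when $\phi_i=0$, form a column that is admissible at $\theta$ and satisfies the required equation. $\square$

In lemmas 2 and 3, $\theta$ is a fixed local minimum with scalar output and residual $r$. Put $q:=m+2\kappa$, and let $\mathcal E_l$ be the space of perturbations of $W^{(l)}$ alone.

**Lemma 2.** *There are a nonempty $C^1$ manifold $\mathcal M\subset\mathbb R^{d_\theta}$ and a single admissible $\Lambda^{(H)}$ such that every $\theta'\in\mathcal M$ has the following properties:*

  i. *Its preactivations have the same signs, including zeros, as those of $\theta$.*

  ii. *$(\Lambda^{(H)})^\top\operatorname{diag}(r)\Phi^{(H-1)}(\theta')=0$.*

  iii. *For $1\le l\le H-1$, the space $T_{\theta'}\mathcal M\cap\mathcal E_l$ has codimension at most $q$ in $\mathcal E_l$.*

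**Proof.** Take an open ball around $\theta$ on which $L\ge L(\theta)$ and the nonzero preactivations keep their signs. Let $\mathcal F$ consist of the points of this ball that have output $\hat Y(\theta)$ and retain all kinks of $\theta$. This set is semialgebraic. Each of its points is a local minimum with the same residual and the same admissible matrices as $\theta$.

Fix $\theta'\in\mathcal F$ and any frozen network. The directions $\Delta\in\mathcal E_l$ that preserve its $m$ outputs and its $\kappa$ zero preactivations form a subspace $\mathcal K_l(\theta')$ of codimension at most $m+\kappa$. For such $\Delta$ and small $|t|$, all frozen preactivations at $\theta'+t\Delta$ keep their signs, including zeros. By induction on the layer, the true and frozen networks agree there. Thus $\theta'+t\Delta\in\mathcal F$.

By lemma 1ii, there is a semialgebraic selection $\theta'\mapsto\Lambda^{(H)}(\theta')$ of admissible solutions of the equation in part ii. It is $C^1$ on a relatively open manifold $\mathcal F_0\subset\mathcal F$. After shrinking $\mathcal F_0$, its differential has constant rank. This rank is at most $\kappa$, because only entries at kinks vary.

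Let $\mathcal M$ be a nonempty level set of the selection in $\mathcal F_0$. It is a submanifold of codimension at most $\kappa$ in $\mathcal F_0$. Since $\mathcal F_0$ is open in $\mathcal F$, we have $\mathcal K_l(\theta')\subset T_{\theta'}\mathcal F_0$, and part iii follows. $\square$

Fix $\mathcal M$ and $\Lambda^{(H)}$ from lemma 2, and any admissible $\Lambda^{(1)},\dots,\Lambda^{(H-1)}$. For $v\in\mathbb R^m$, define

$$A_l(v,\theta'):=(\Lambda^{(H)})^\top\operatorname{diag}(v)\,\Phi^{(l)}(\theta')\qquad(0\le l\le H-1).$$

The next lemma passes a rank bound down one layer. Its first step is the classical tangent argument for families of matrices of bounded rank (compare Flanders, 1962).

**Lemma 3.** *Let $1\le l\le H-1$, and suppose that $A_l(v,\cdot)$ has constant rank $p$ near $\theta^*$ in $\mathcal M$. There are a set $I$ of $p$ units of layer $l$ and numbers $c_k\ge0$ for $k\notin I$, with $\sum_{k\notin I}c_k\le q$, such that*

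$$\operatorname{rank}A_{l-1}\Big(v\circ\sum_{k\in K}t_k\Lambda^{(l)}_{\cdot k},\ \theta^*\Big)\le p+\sum_{k\in K}c_k$$

*for every set $K$ of units disjoint from $I$ and all real $t_k$.*

**Proof.** Let $V$ be the column space of $A_l(v,\theta^*)$, and let $I$ index a basis of its columns. Put

$$B_k:=A_{l-1}(v\circ\Lambda^{(l)}_{\cdot k},\theta^*),\qquad c_k:=\operatorname{rank}(\Pi B_k),$$

where $\Pi$ is the orthogonal projection onto $V^\perp$.

Take $\Delta\in T_{\theta^*}\mathcal M\cap\mathcal E_l$ with $\Delta_{\cdot j}=0$ for $j\in I$. Choose a $C^1$ curve in $\mathcal M$ through $\theta^*$ with velocity $\Delta$, and let $a_k(t)$ be the columns of $A_l(v,\cdot)$ along it. The true and frozen networks agree on $\mathcal M$, and $\Phi^{(l-1)}$ does not depend on $W^{(l)}$. Hence $a_k'(0)=B_k\Delta_{\cdot k}$, which vanishes for $k\in I$.

Because the rank is constant, for small $|t|$ we can write $a_k(t)=\sum_{j\in I}\alpha_{kj}(t)a_j(t)$ with $C^1$ coefficients. Differentiating gives $B_k\Delta_{\cdot k}\in V$. The block diagonal map

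$$(\Delta_{\cdot k})_{k\notin I}\mapsto(\Pi B_k\Delta_{\cdot k})_{k\notin I}$$

therefore vanishes on a subspace of codimension at most $q$. Its rank is $\sum_{k\notin I}c_k$, so this sum is at most $q$.

Finally, the matrix in the statement is $\sum_{k\in K}t_kB_k$. Its rank is at most $\dim V+\operatorname{rank}\sum_{k\in K}t_k\Pi B_k$, which proves the bound. $\square$

The following lemma is the only use of generic inputs. Call $\Lambda\in\mathbb R^{m\times d_H}$ a *$j$-pattern* if all but at most $j$ of its entries equal one of the two slopes of the corresponding last-layer activation. An admissible $\Lambda^{(H)}$ is a $\kappa$-pattern. The case $p=j=0$ below is the rank condition used by Soudry and Hoffer (2017).

**Lemma 4.** *There is a null set $\mathcal N$ such that every $X\notin\mathcal N$ has nonzero rows and the following property. For every $j$-pattern $\Lambda$ and every nonzero $v\in\mathbb R^m$ with support $T$, the number $p:=\operatorname{rank}(\Lambda^\top\operatorname{diag}(v)X)$ satisfies*

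$$(d_0-p)(\operatorname{rank}\Lambda_T-p)<|T|+j .$$

**Proof.** It suffices to consider $\|v\|_2=1$ and $j\le md_H$. Fix $T,j,R$, and $p\le\min\{d_0,R\}$ with $(d_0-p)(R-p)\ge|T|+j$. The pairs $(v,\Lambda)$ in which $v$ has support $T$ and $\Lambda$ is a $j$-pattern with $\operatorname{rank}\Lambda_T=R$ form a semialgebraic set of dimension at most $|T|-1+j$.

For each pair, $\Lambda^\top\operatorname{diag}(v)$ has rank $R$. In a basis of its column space, $X\mapsto\Lambda^\top\operatorname{diag}(v)X$ is thus a linear surjection onto $\mathbb R^{R\times d_0}$. The matrices of rank at most $p$ have codimension $(d_0-p)(R-p)$ in that space.

The offending triples $(v,\Lambda,X)$ therefore form a semialgebraic set of dimension at most $md_0-1$, whose projection to $X$ is null. Let $\mathcal N$ be the union of these finitely many projections and the set of matrices with a zero row. $\square$

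We now choose a point at which lemma 3 can be iterated. By avoiding finitely many hyperplanes, fix nonzero numbers $t_k$ with the following property: for all $l$, $K$, and $i$, the $i$th entry of

$$u^{(l)}_K:=\sum_{k\in K}t_k\Lambda^{(l)}_{\cdot k}$$

is zero only if $\Lambda^{(l)}_{ik}=0$ for all $k\in K$. Let $\mathcal V$ be the finite set consisting of $r$ and all products $r\circ u^{(H-1)}_{K_{H-1}}\circ\dots\circ u^{(l)}_{K_l}$ with $1\le l\le H-1$.

Choose $\theta^*\in\mathcal M$ to maximize $\sum_l\sum_{v\in\mathcal V}\operatorname{rank}A_l(v,\cdot)$. Near $\theta^*$, no term can decrease, by lower semicontinuity of rank, and the sum cannot increase. All these ranks are therefore locally constant at $\theta^*$.

We also record a direct consequence of lemma 2:

$$\text{if }S\ne\emptyset\text{ and }\Phi^{(H-1)}(\theta)\text{ has no zero row, then }\operatorname{rank}\Lambda^{(H)}_S<|S|. \tag{A.1}$$

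Indeed, by lemma 2i, some $i\in S$ and some $k$ have $\Phi^{(H-1)}_{ik}(\theta^*)\ne0$. The vector $r\circ\Phi^{(H-1)}_{\cdot k}(\theta^*)$ is nonzero, is supported in $S$, and is annihilated by $(\Lambda^{(H)})^\top$.

**A.1 Proof of Theorem 1.** Take the admissible matrices from lemma 1i, and let $D$ be the concatenation of all $D^{(l)}_k$. The residual is orthogonal to the column space of $D$. The vector $\operatorname{vec}(\hat Y)$ lies in that space, because the output is linear in $W^{(H+1)}$. Hence $\operatorname{vec}(\hat Y)=P[D]\operatorname{vec}(Y)$, and

$$2L(\theta)=\|Y\|_F^2-\|P[D]\operatorname{vec}(Y)\|_2^2 .$$

As in Kawaguchi et al. (2019a), the column space of $D$ is the orthogonal sum of the column spaces of the blocks $N^{(l)}_kD^{(l)}_k$. This gives equation 4.1. $\square$

**A.2 Proofs of Theorem 2 and Corollary 1.** Condition 4.2 implies $n_l\ge1$ for $1\le l\le H-1$, and $X$ has nonzero rows. By statement A.1, $R:=\operatorname{rank}\Lambda^{(H)}_S<|S|$. It remains to prove $R<\tau$, and we may assume $R\ge1$. Let $J\subset S$ index a basis of the rows of $\Lambda^{(H)}_S$.

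We construct $v_{H-1},\dots,v_0\in\mathcal V$ such that $p_l:=\operatorname{rank}A_l(v_l,\theta^*)$ satisfies

$$p_l\le4q\ln(4H)\sum_{j=l+1}^{H-1}\frac1{n_j}, \tag{A.2}$$

and each step removes at most $R/(2H)$ elements of $J$ from the support. Start with $v_{H-1}:=r$, for which $p_{H-1}=0$ by lemma 2ii.

Given $v_l$ with $l\ge1$, take $I$ and the $c_k$ from lemma 3. We have $|I|=p_l\le\rho\le n_l/2$. Each row of $\Lambda^{(l)}$ thus has at least $n_l/2$ nonzero entries outside $I$. Form $K$ by including each $k\notin I$ independently with probability $\gamma:=\min\{1,2\ln(4H)/n_l\}$. Then

$$\mathbb E\sum_{k\in K}c_k\le\frac{2q\ln(4H)}{n_l},\qquad \mathbb E\,\big|\{i\in J:(u^{(l)}_K)_i=0\}\big|\le R(1-\gamma)^{n_l/2}\le\frac R{4H}.$$

By Markov's inequality, each of these two variables exceeds twice its bound with probability less than $1/2$. Choose $K$ for which neither does, and set $v_{l-1}:=v_l\circ u^{(l)}_K$. Lemma 3 gives equation A.2 for $l-1$.

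The support $T$ of $v_0$ contains at least $R/2$ elements of $J$, so $\operatorname{rank}\Lambda^{(H)}_T\ge R/2$. Moreover, $A_0(v_0,\theta^*)=(\Lambda^{(H)})^\top\operatorname{diag}(v_0)X$ has rank $p_0\le\rho\le d_0/2$. Lemma 4 yields

$$\frac R2<p_0+\frac{m+\kappa}{d_0-p_0}\le\rho+\frac{2(m+\kappa)}{d_0}=\frac\tau2 .$$

This proves theorem 2.

For corollary 1, differentiating along a rescaling of $W^{(H+1)}$ gives $r^\top\hat Y=0$. Therefore $\|r\|_2^2=-r^\top Y\le\|r\|_2\|Y_S\|_2$, and so $L(\theta)\le\frac12\|Y_S\|_2^2$. If $L(\theta)>0$, theorem 2 shows that $S$ is among the sets in the maximum. Under the stated independence condition, there are no such sets. $\square$

**A.3 Proof of Proposition 2.** The output is polynomial on the region. Choose a point $\theta$ of the region at which its Jacobian has maximal rank, and put $z_0:=\hat Y(\theta)$. By the constant rank theorem, a small neighborhood of $\theta$ is mapped into a smooth submanifold of dimension less than $m$. Let $\nu$ be a unit normal at $z_0$. After shrinking the neighborhood, there is $C_1>0$ such that all its outputs $z$ satisfy $|\nu^\top(z-z_0)|\le C_1\|z-z_0\|_2^2$. For $Y:=z_0+t\nu$ with $0<t<1/(2C_1)$,

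$$\|z-Y\|_2^2\ge t^2+(1-2tC_1)\|z-z_0\|_2^2\ge t^2 .$$

Thus $\theta$ is a local minimum with loss $t^2/2$. $\square$

**A.4 Proof of Theorem 4.** There are finitely many ways to choose one of the two slopes at each entry of the last hidden layer. For each choice, every minor of the resulting matrix is a nonzero polynomial in $E$. Fix $E$ for which none of these minors vanishes, and take $X$ outside the corresponding set $\mathcal N$.

Suppose that a local minimum as in the theorem has positive loss. Put $d':=d-\kappa$ and $w:=\min\{d',d_0\}$. Every hidden layer has at least $d'$ units without a kink. We construct $v_l\in\mathcal V$ with support $S$ such that $p_l:=\operatorname{rank}A_l(v_l,\theta^*)$ satisfies

$$p_l<w,\qquad(d'-p_l)(w-p_l)\ge(2l+1)q. \tag{A.3}$$

For $l=H-1$, take $v_{H-1}:=r$. Then $p_{H-1}=0$, and equation A.3 is the hypothesis.

Given $v_l$ with $l\ge1$, apply lemma 3. At least $d'-p_l$ units outside $I$ have no kink, so one of them satisfies

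$$c_k\le\xi:=\frac q{d'-p_l}\le\frac{w-p_l}3 .$$

All entries of $\Lambda^{(l)}_{\cdot k}$ are nonzero, so $v_{l-1}:=v_l\circ u^{(l)}_{\{k\}}$ has support $S$. We have $p_{l-1}\le p_l+\xi<w$ and, since $w\le d'$,

$$(d'-p_{l-1})(w-p_{l-1})\ge(d'-p_l)(w-p_l)-2\xi(d'-p_l)\ge(2l-1)q .$$

This completes the construction.

The matrix $\Phi^{(H-1)}$ has no zero row, so the rows of $\Lambda^{(H)}_S$ are dependent by statement A.1. Any $d'$ columns of $\Lambda^{(H)}$ without kinks form a matrix all of whose minors are nonzero. Hence $|S|>d'$ and $\operatorname{rank}\Lambda^{(H)}_S\ge d'$. Equation A.3 for $l=0$ now gives

$$(d_0-p_0)(\operatorname{rank}\Lambda^{(H)}_S-p_0)\ge q\ge|S|+\kappa,$$

which contradicts lemma 4. $\square$

## Appendix B: Proofs for Probabilistic Statements

In this appendix, $\sigma$ is the ReLU. The first lemma is a finite-width form of the known slow contraction of angles under the arc-cosine kernel of Cho and Saul (2009).

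**Lemma 5.** *There is an absolute constant $c>0$ with the following property. Let nonzero vectors $u,v$ have angle $\alpha\in(0,\pi)$, let $W$ have $d$ independent standard gaussian columns, and let $0<\epsilon\le1/4$. With probability at least $1-6e^{-c\epsilon^2d}$, the vectors $\sigma(W^\top u)$ and $\sigma(W^\top v)$ are nonzero, and their angle $\alpha'$ satisfies*

$$\frac1{\sin\alpha'}\le e^{3\epsilon}\Big(\frac1{\sin\alpha}+2\Big).$$

**Proof.** By homogeneity, we may take $u,v$ to be unit vectors. For a standard gaussian $w$, the arc-cosine formula is

$$f:=2\,\mathbb E\,\sigma(w^\top u)\sigma(w^\top v)=\cos\alpha+\frac{\sin\alpha-\alpha\cos\alpha}\pi .$$

As a function of $\cos\alpha$, this has derivative $1-\alpha/\pi$. It is therefore increasing and convex, with endpoint values $0$ and $1$. Hence $0\le f\le(1+\cos\alpha)/2$.

Put $z^\pm:=\sigma(W^\top u)\pm\sigma(W^\top v)$. Then $\mathbb E(z_k^\pm)^2=1\pm f$ and $\mathbb Ez_k^+z_k^-=0$. Also,

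$$|z_k^+|\le|W_{\cdot k}^\top u|+|W_{\cdot k}^\top v|,\qquad|z^-_k|\le|W_{\cdot k}^\top(u-v)|,\qquad\|u-v\|^2\le4(1-f).$$

The variables $z^\pm_k/\sqrt{1\pm f}$ thus have subgaussian norms bounded by an absolute constant. Bernstein's inequality for subexponential variables (Vershynin, 2018) shows that, with the stated probability,

$$\big|\|z^\pm\|^2-d(1\pm f)\big|\le\epsilon d(1\pm f),\qquad|\langle z^+,z^-\rangle|\le\epsilon d\sqrt{1-f^2}.$$

The parallelogram spanned by $\sigma(W^\top u)$ and $\sigma(W^\top v)$ has half the area of the one spanned by $z^+$ and $z^-$. The product of the norms of these two vectors is at most $(\|z^+\|^2+\|z^-\|^2)/4$. Consequently,

$$\sin\alpha'\ge\frac{\sqrt{1-2\epsilon}}{1+\epsilon}\sqrt{1-f^2}\ge e^{-3\epsilon}\sqrt{1-f^2}.$$

It remains to show $(1-f^2)^{-1/2}\le1/x+2$, where $x:=\sin\alpha$. For $\alpha\ge\pi/2$, this follows from $f\le1/\pi$. For $\alpha\le\pi/2$, we have $0\le f-\cos\alpha\le\alpha^3/(3\pi)$ and $\alpha\le\pi x/2$, so

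$$1-f^2\ge x^2(1-\pi^2x/12).$$

The function $(1-\pi^2x/12)^{-1/2}$ is convex on $[0,1]$, equals $1$ at $0$, and is less than $3$ at $1$. It is therefore at most $1+2x$. $\square$

The next lemma and its coupling argument are due to Becchetti, Russo, and Skorupinski (2026), who obtain a better constant. We include a short proof for completeness.

**Lemma 6.** *Let $u_1,\dots,u_n$ be unit vectors whose pairwise angles have sine at least $\delta'\in(0,1]$. For a standard gaussian $g$, the vector $(\mathbf 1\{g^\top u_i>0\})_{i\le n}$ lies outside any given proper subspace of $\mathbb R^n$ with probability at least $\delta'/21$.*

**Proof.** It suffices to bound $\mathbb P(F(g)\ne0)$ for $F(g):=\sum_iv_i\mathbf 1\{g^\top u_i>0\}$ with $v\ne0$. After discarding indices, we may assume that all $v_i$ are nonzero.

Let $g'$ be an independent copy of $g$, put $t:=\pi\delta'/(8n)$, and let $\Omega_i$ be the event $|g^\top u_i|<t|g'^\top u_i|$. Then $\mathbb P(\Omega_i)=\frac2\pi\arctan t\ge t/2$. For $i\ne j$, the joint density of $(g^\top u_i,g^\top u_j)$ is at most $1/(2\pi\delta')$, so $\mathbb P(\Omega_i\cap\Omega_j)\le2t^2/(\pi\delta')$. Exactly one $\Omega_i$ therefore occurs with probability at least

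$$\frac{nt}2-\frac{2n^2t^2}{\pi\delta'}=\frac{\pi\delta'}{32}.$$

On this event, $F(g+tg')\ne F(g-tg')$ almost surely. Both variables have the law of $F(g)$, so $\mathbb P(F(g)\ne0)\ge\pi\delta'/64\ge\delta'/21$. $\square$

**Proof of Theorem 3.** Condition 4.4 implies $d\ge ChH\lambda\ge CH^2\lambda$. Put

$$\beta:=\frac1{126h},\qquad s:=\Big\lfloor\frac{\beta d}{32\lambda}\Big\rfloor=\Big\lfloor\frac d{4032h\lambda}\Big\rfloor .$$

We expose the layers of $\theta^0$ in order and establish three properties. For sufficiently large $C$, each failure probability below is at most $\eta/3$.

First, apply lemma 5 with $\epsilon=1/(4H)$ to all pairs of samples in layers $1,\dots,H-1$. Except with probability $6Hm^2e^{-cd/(16H^2)}$, the reciprocal sines of the angles between rows of $\Phi^{(H-1)}$ are at most $e(1/\delta+2H)\le6h$.

Second, a sample with a nonzero input to a layer activates a $\operatorname{Bin}(d,1/2)$ number of its units. Except with probability $mHe^{-d/8}$, there are no kinks, and every sample activates at least $d/4$ units in every layer.

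Third, condition on lower layers with the first property. The columns of $\Lambda^{(H)}$ are then independent. Fix a nonempty set of at most $s$ rows, and delete any fixed $s$ columns. At least $d/2$ columns remain. Until the chosen rows are independent, each new column raises their rank with conditional probability at least $\beta$, by lemma 6. Since $s\le\beta d/4$, Chernoff's bound shows that the rows end up dependent with probability at most $e^{-\beta d/16}$. There are at most $(md)^s\le e^{\beta d/32}$ choices of rows and deleted columns. Thus, except with probability $e^{-\beta d/32}$, every set of at most $s$ rows remains independent after the deletion of any $s$ columns.

These three properties do not involve $Y$. Assume that they hold, and let $\theta$ be a local minimum, for any $Y$, in the closure of the region with $\kappa\le\min\{m,s\}$. Its nonzero preactivations have the same signs as those of $\theta^0$. Hence $n_l\ge d/4-s\ge d/8$. Moreover, every admissible $\Lambda^{(H)}$ at $\theta$ agrees with that of $\theta^0$ outside at most $s$ columns, so every set of at most $s$ of its rows is independent.

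With $w:=\min\{d,d_0,m\}$, condition 4.4 gives

$$\rho\le\frac{96H\ln(4H)\,m}d\le\frac{96w}{Ch\lambda},\qquad\tau\le\frac{200H\ln(4H)\,m}w\le\frac{200d}{Ch\lambda}.$$

For sufficiently large $C$, we obtain $2\rho\le w/8$, which implies condition 4.2, and $\tau\le s$. Corollary 1 now gives $L(\theta)=0$. This proves part ii, and part i is the case $\kappa=0$. $\square$

## References

Becchetti, L., Russo, M., & Skorupinski, R. (2026). *Dimension-free rank lifting from random hyperplane arrangements.* arXiv:2609.39855.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry.* Springer.

Bombari, S., Amani, M. H., & Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. In *Advances in Neural Information Processing Systems, 35.*

Cho, Y., & Saul, L. K. (2009). Kernel methods for deep learning. In *Advances in Neural Information Processing Systems, 22.*

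Flanders, H. (1962). On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society, 37*, 10–16.

Karhadkar, K., Murray, M., Tseran, H., & Montúfar, G. (2024). *Mildly overparameterized ReLU networks have a favorable loss landscape.* arXiv:2305.19510.

Kawaguchi, K. (2016). Deep learning without poor local minima. In *Advances in Neural Information Processing Systems, 29.*

Kawaguchi, K., Huang, J., & Kaelbling, L. P. (2019a). Effect of depth and width on local minima in deep learning. *Neural Computation, 31*(7). arXiv:1811.08150.

Kawaguchi, K., Huang, J., & Kaelbling, L. P. (2019b). Every local minimum value is the global minimum value of induced model in nonconvex machine learning. *Neural Computation, 31*(12), 2293–2323.

Laurent, T., & von Brecht, J. (2018a). *Deep linear neural networks with arbitrary loss: All local minima are global.* arXiv:1712.01473.

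Laurent, T., & von Brecht, J. (2018b). *The multilinear structure of ReLU networks.* arXiv:1712.10132.

Livni, R., Shalev-Shwartz, S., & Shamir, O. (2014). On the computational efficiency of training neural networks. In *Advances in Neural Information Processing Systems, 27.*

Nguyen, Q., & Hein, M. (2017). *The loss surface of deep and wide neural networks.* arXiv:1704.08045.

Soudry, D., & Carmon, Y. (2016). *No bad local minima: Data independent training error guarantees for multilayer neural networks.* arXiv:1605.08361.

Soudry, D., & Hoffer, E. (2017). *Exponentially vanishing sub-optimal local minima in multilayer neural networks.* arXiv:1702.05777.

van den Dries, L., & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal, 84*(2), 497–540.

Vershynin, R. (2018). *High-dimensional probability.* Cambridge University Press.

Yun, C., Sra, S., & Jadbabaie, A. (2019). *Efficiently testing local optimality and escaping saddles for ReLU networks.* arXiv:1809.10858.
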